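# Limits of moment formulas for linear piecewise-deterministic Markov processes with several families of generally-distributed events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system that is reset by independent families of random events. With one Poisson family and one generally-distributed family, Soltani and Singh expressed the steady-state moments through finitely many averages $\langle g(T)\rangle$ of the time $T$ between events. We determine how far formulas of this kind extend. In their model of a degrading protein, with bursts now arriving as a renewal process, finitely many averages of the cell-cycle time fix the protein mean and noise if and only if the time between bursts is matrix-exponential. For order $d$, exactly $d+2$ averages are needed, except possibly at one value of the partitioning noise. We then find the best possible approximate formulas. For any number of families, under a contraction condition, $k$ explicit averages per family fix the steady-state moments to within $O(k^{-3/2})$. The protein model shows that this worst-case rate is optimal, even if the averages are tailored to the system and the burst distribution is known exactly. If the time between bursts is a positive refractory period plus a gamma variable of shape $a$, the optimal error has order exactly $k^{-a-3/2}$.

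## I. INTRODUCTION

Linear systems with random affine resets are among the few piecewise-deterministic Markov processes (PDMPs) whose moments can be found without closure approximations. Soltani and Singh [1] solved the case of one Poisson family and one generally-distributed family of resets. Their formulas involve the general distribution only through a finite list of averages. For a protein with decay rate $\gamma$, the entire distribution of the cell-cycle time $T$ enters through three numbers: $\langle T\rangle$, $\langle e^{-\gamma T}\rangle$ and $\langle e^{-2\gamma T}\rangle$. They left open the case of more than one general family.

Later extensions to timer-dependent dynamics [2] and polynomial processes [3] keep a single general timer. In gene expression, renewal bursts have been solved without cell division [4], and Poisson bursts with cell division [1], [5]. For several timers, Antunes, Hespanha and Silvestre [6] characterized mean exponential stability through the spectral radius of an integral operator. Such an infinite-dimensional description does not say whether a finite one exists. The closest lower bound in spirit that we know concerns queues, where two moments of the service time cannot predict the mean delay with several servers [7]. Here the averages are arbitrary in both number and form.

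We prove matching upper and lower bounds on what $k$ averages can achieve. The upper bound $k^{-3/2}$ holds for all systems satisfying a contraction condition. The lower bounds hold in the scalar protein model of [1] with $\gamma>0$, and in every small neighborhood of any cell-cycle density with finite mean. The proofs reduce the question to a problem on Kolmogorov widths. For that problem we use classical ideas of Ismagilov [8], Gluskin [9] and Maiorov [10], and the exponent $3/2$ is known there for functions with an integrable second derivative. The new steps are a smoothness estimate for PDMPs that needs no smoothness of the event densities, and a two-sided comparison between widths and errors in the noise level.

## II. MODEL FORMULATION

The model has three ingredients.

1) **Continuous dynamics.** Between events, $x\in\mathbb R^n$ obeys $\dot x=\hat a+Ax$.

2) **Event times.** There are $m$ independent stationary renewal processes. The intervals of family $i$ have a density $f_i$ with finite mean.

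3) **Resets.** At an event of family $i$, the new state has conditional mean $J_ix+R_i$, given the past of the state and all event times.

Let $y(t)$ be the mean of $x(t)$ given all event times. It follows the same flow, with resets $y\mapsto J_iy+R_i$. The steady-state mean $\overline{\langle x\rangle}$ is the expectation of the solution $y$ started in the infinite past.

If the reset covariances are quadratic in $x$, as in [1], then $(x,\operatorname{vec}xx^\top)$ obeys a model of the same form. Results on means therefore cover second-order moments whenever this larger system satisfies the following condition.

**Assumption 1 (contraction).** In some norm, $\|e^{At}\|\le e^{-\alpha t}$ and $\|J_i\|\le\kappa$, where $\alpha>0$ and $\kappa\ge1$. For some $0<\beta<\alpha/m$ and $\rho<1/\kappa$, every $f_i$ belongs to
$$\mathcal P=\{f:\ \langle T\rangle_f<\infty,\ \langle e^{-\beta T}\rangle_f\le\rho\}.$$

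A *test function* is a measurable $g$ on $[0,\infty)$ with $g(t)/(1+t)$ bounded. The number $\langle g(T)\rangle_f=\int gf$ is an *average* of $f$. Suppose two densities share $k$ averages but give moments that differ by $\epsilon$. Then every formula in those averages, however nonlinear, errs by at least $\epsilon/2$ on one of them.

Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $k$.

## III. DERIVING STATISTICAL MOMENTS FROM AVERAGES

### A. Approximate formulas

**Theorem 1.** *For every $k\ge1$ there are explicit piecewise linear test functions $g_1,\dots,g_k$, depending only on $k$, with the following property. Under Assumption 1, replace each $f_i$ by any density in $\mathcal P$ with the same $k$ averages. Then $\overline{\langle x\rangle}$ changes by at most $Ck^{-3/2}$. The constant depends on the system and on the constants of Assumption 1, but not on the densities.*

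The idea is to view the mean as a function of the length of one interval of one family. The other families make the state jump, but their position relative to this interval is stationary. Averaging over that position gains one derivative. The resulting functions are approximated by hat functions at coarse scales and by Gauss sums at fine scales. Appendices A and B give the proof.

### B. Exact formulas

A density is *matrix-exponential of order $d$* if its Laplace transform is rational, with denominator of degree $d$ in lowest terms. Order one means exponential. Erlang and phase-type densities are matrix-exponential. Uniform and lognormal densities, gamma densities of non-integer shape, and densities with a refractory period are not.

**Proposition 1.** *Let $m=2$, let Assumption 1 hold, and let $f_1$ be matrix-exponential of order $d$. Then $nd+1$ averages of $f_2\in\mathcal P$ determine $\overline{\langle x\rangle}$.*

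This is the standard device of adding phases to the state, in the form of Asmussen and Bladt [11]. A short proof is in Appendix B. The converse is new and comes from the next example.

## IV. LIMITS ON PREDICTING FLUCTUATIONS IN PROTEIN COPY NUMBERS

### A. Model formulation

The protein level decays as $\dot x=-\gamma x$, with $\gamma>0$. Bursts $x\mapsto x+U$, with $U>0$, have interval density $f_1$ and mean rate $\lambda$. Cell-cycle times $T$ have density $f$. After a division, the level has conditional mean $x/2$ and variance $bx$, where $b\ge0$. For exponential $f_1$ this is the model of [1].

The vector $(x,x^2)$ has
$$A=\begin{bmatrix}-\gamma&0\\0&-2\gamma\end{bmatrix},\quad J_1=\begin{bmatrix}1&0\\2U&1\end{bmatrix},\quad J_2=\begin{bmatrix}1/2&0\\b&1/4\end{bmatrix}.$$
An $\ell_1$ norm with a small weight on the second coordinate gives $\alpha=\gamma$ and $\kappa$ arbitrarily close to $1$. Thus Assumption 1 allows $\beta=\gamma/3$ and any $\rho<1$.

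For a signed measure on $[0,\infty)$, write $\|\sigma\|=\int(1+t)|\sigma|(dt)$. Fix any reference density $f_0$ with finite mean, and any radius
$$0<\varepsilon_0\le\tfrac12\min\{\langle T\rangle_{f_0},\ 1-\langle e^{-\gamma T/3}\rangle_{f_0}\}.$$
The cell-cycle density ranges over the set $\mathcal C$ of densities with $\|f-f_0\|<\varepsilon_0$. For $\rho$ near $1$, the class $\mathcal P$ contains $\mathcal C$ and $f_1$.

The *error* of a list of test functions is the supremum of
$$\big|\overline{\langle x\rangle}_f-\overline{\langle x\rangle}_{f'}\big|+\big|\overline{\langle x^2\rangle}_f-\overline{\langle x^2\rangle}_{f'}\big|$$
over pairs $f,f'\in\mathcal C$ with equal averages. Let $E_k$ be the infimum of this error over lists of length $k$. The lists may depend on $f_1$, $f_0$ and all parameters.

### B. Statistical moments of the protein level

Let $X(t)$ be the stationary level in a cell that never divides. Its mean is $\bar X=\lambda U/\gamma$. Define
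$$G(t)=\langle X(0)X(t)\rangle,\qquad \psi(t)=e^{-\gamma t}G(t),\qquad \chi(t)=\int_t^\infty\psi,$$
$$z_i=\langle e^{-i\gamma T}\rangle\quad(i=1,2),\qquad w=\frac{1-z_2}{\gamma(4-z_2)},\qquad \phi_w=\chi+w\psi .$$
Let $S_j$ be a sum of $j$ independent cell-cycle times. Appendix C shows that
$$\overline{\langle x\rangle}=\bar X\Big(1-\frac{1-z_1}{\gamma\langle T\rangle(2-z_1)}\Big),\tag{1}$$
$$\overline{\langle x^2\rangle}=\psi(0)+\frac1{\langle T\rangle}\Big(\frac{w\psi(0)}2-\chi(0)+4bw\bar X\,\frac{1-z_1}{2-z_1}+\sum_{j\ge1}2^{-j}\langle\phi_w(S_j)\rangle\Big).\tag{2}$$
For Poisson bursts, $\phi_w$ is a combination of $e^{-\gamma t}$ and $e^{-2\gamma t}$. The series is then geometric, which explains the three averages in [1].

### C. Best possible formulas

Let $w_0$ be the value of $w$ at $f_0$, and put $\phi=\phi_{w_0}$. For a finite-dimensional space $V$ of test functions, set
$$e(V)=\sup_{s\ge0}\ \inf_{g\in V}\ \operatorname*{ess\,sup}_{t\ge0}\frac{|\phi(s+t)-g(t)|}{(1+s)(1+t)},\qquad d_k=\inf_{\dim V\le k}e(V).$$
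Thus $d_k$ is a weighted Kolmogorov width of the translates of $\phi$.

**Theorem 2.** *For every burst density with finite mean,*
$$E_k\ge c\,d_{k+8}\qquad\text{and}\qquad E_{k+3}\le C\,d_k .$$
*The constants depend only on $\gamma$, $f_0$ and $\varepsilon_0$.*

For the lower bound we perturb $f$ in two directions, one of which is invisible to the chosen averages. The mixed derivative of (2) isolates the kernel $\phi(s+t)$ (Appendix D). The two densities produced have the same mean protein level. The lower bounds therefore apply equally to the variance and, after division by $\bar X^2$, to the squared coefficient of variation.

**Theorem 3.** *Some finite list of averages has zero error if and only if $f_1$ is matrix-exponential. If its order is $d$, then $d+2$ averages suffice. If also $\bar X\ne2b$, no shorter list does.*

The proof is in Appendix E. When $\bar X\neq 2b$, the three averages of [1] cannot be reduced, and three averages suffice only for Poisson bursts. Theorem 3 also shows that the densities $f_1$ in Proposition 1 are the only ones that give finite formulas for all systems.

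**Theorem 4.**

*(i) Let the time between bursts be $t_*+Y$, where $t_*>0$ is constant and $Y$ is gamma distributed with shape $a>0$. Then*
$$c\,k^{-a-3/2}\le E_k\le C\,k^{-a-3/2}\qquad(k\ge1).$$

*(ii) The supremum of $E_k$ over burst densities supported in $[1,2]$ lies between $ck^{-3/2}$ and $Ck^{-3/2}$. Hence the rate in Theorem 1 is optimal already for $m=2$.*

The proof is in Appendix F. Take $a=1$ as an example. Adding any refractory period to Poisson bursts replaces an exact formula in three averages by one that needs on the order of $\epsilon^{-2/5}$ averages for accuracy $\epsilon$. By varying $a$, every exponent above $3/2$ is obtained from a single fixed system.

## V. CONCLUSION

Exact formulas in finitely many averages survive for all contractive two-family systems precisely when the Poisson family of [1] is replaced by a matrix-exponential one. For general families, the optimal worst-case error with $k$ averages has order $k^{-3/2}$. Both limits are reached in a scalar model of bursty expression and cell division. We have not treated stable proteins ($\gamma=0$), stable systems that violate Assumption 1, or summaries such as quantiles that are not averages.

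## APPENDIX

### A. Dependence of the mean on one interval

Tag one family, with reset $(J,R)$ and generic interval $T$. Call the other families the *environment*. Let $N(I)$ count environment events in an interval $I$, and put $\nu(I)=|I|+N(I)$.

If one family has $j$ events in $I$, then $j-1$ independent intervals sum to at most $|I|$. This has probability at most $e^{\beta|I|}\rho^{j-1}$. Since $\kappa\rho<1$ and the families are independent,
$$\big\langle(1+\nu(I))^3\kappa^{N(I)}\big\rangle\le C(1+|I|)^3e^{(m-1)\beta|I|}.\tag{3}$$
The same bound for all $m$ families, together with $m\beta<\alpha$, shows that $y$ is well defined and integrable, uniformly over $\mathcal P$.

Remove the tagged family. Let $\Phi(t,s)$ be the resulting transition matrix over $(s,t]$, and let $y^0$ be the stationary solution. Put
$$D=J-I_n,\qquad r(t)=Dy^0(t)+R,\qquad L(t)=\int_t^\infty\Phi(v,t)\,dv.$$
We have $\|\Phi(t,s)\|\le\kappa^{N(s,t]}e^{-\alpha(t-s)}$. Hence $\|L\|\le\ell_+$ and $|y^0|+|r|\le C\ell_-$, where
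$$\ell_+(t)=1+\int_t^\infty\kappa^{N(t,v]}e^{-\alpha(v-t)}dv,\qquad \ell_-(t)=1+\int_{(-\infty,t]}\kappa^{N(v,t]}e^{-\alpha(t-v)}\nu(dv).$$

Variation of constants gives
$$y(t)=y^0(t)+\sum_{s\le t}\Phi(t,s)\big(Dy(s^-)+R\big),$$
where the sum is over tagged events. Also, $y-y^0$ evolves by $\Phi$ between tagged events, and at such an event it is mapped to $J(y-y^0)+r$. Apply Campbell's formula to the sum and iterate this recursion. The result is
$$\overline{\langle x\rangle}=\langle y^0(0)\rangle+\frac1{\langle T\rangle}\Big(\langle L(0)r(0)\rangle+\sum_{j\ge1}\langle H_j(T_1,\dots,T_j)\rangle\Big).\tag{4}$$
Here the $T_l$ are independent tagged intervals. The function $H_j$ is the expectation, over the stationary environment, of
$$W=L(t_0)D\,\Phi(t_0,t_1)J\,\Phi(t_1,t_2)\cdots J\,\Phi(t_{j-1},t_j)\,r(t_j),\qquad t_{l-1}-t_l=T_l .$$
The bound on $|W|$ proved below gives absolute convergence. It also justifies these steps, by starting from zero at a finite time and letting that time tend to $-\infty$.

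For a continuous function $h$ and an integer $q$, define
$$|h|_q=\max_{[q,q+1]}|h|+\sup_{\delta=2^{-i},\,i\ge1}\ \frac1\delta\sum_{t\in(q,q+1)\cap\delta\mathbb Z}|h(t+\delta)-2h(t)+h(t-\delta)|.$$

**Lemma 1.** *Fix all arguments of $H_j$ except the $l$-th, and let $S$ be their sum. The resulting function $h$ is continuous, and $|h|_q\le Cj^2\kappa^je^{-\beta(S+q)}$ for all $q\ge0$.*

*Proof.* Call $t_0,\dots,t_j$ the marks. Write $W(s,v)$ for $W$ when $t_{l-1}=s$ and $t_l=v$. The later group of marks moves rigidly with $s$, and the earlier group with $v$. By stationarity, $\langle W(s,v)\rangle=h(s-v)$.

Take $t\in(q,q+1)\cap\delta\mathbb Z$ and $v\in[0,1)\cap\delta\mathbb Z$, and let $s=v+t$. The second difference of $h$ at $t$ is the expectation of
$$W(s+\delta,v)-W(s,v)-W(s+\delta,v+\delta)+W(s,v+\delta).\tag{5}$$
All marks involved lie in one closed interval $I$ of length $S+q+2$. Let
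$$Z=\sup_{t'\le t''\text{ in }I}\ \ell_+(t'')\,\kappa^{N(t',t'']}\,\ell_-(t').$$
Let $I_{pp'}$ be $I$ extended by $p$ to the left and $p'$ to the right. Splitting the integrals outside $I$ into unit intervals gives
$$Z\le C\sum_{p,p'\ge1}e^{-\alpha(p+p')}(1+\nu(I_{pp'}))\,\kappa^{N(I_{pp'})}.$$
By (3) and $m\beta<\alpha$,
$$e^{-\alpha(S+q)}\big\langle(1+\nu(I))^2Z\big\rangle\le Ce^{-\beta(S+q)}.\tag{6}$$
Since $|W|\le C\kappa^je^{-\alpha(S+q)}Z$, this bounds $\max|h|$. Continuity follows by dominated convergence, because almost surely no environment event falls on a given mark.

To bound (5), shift the marks of each group by $\delta$ one at a time, latest first. This preserves their order. It writes (5) as a sum of at most $j^2$ mixed differences, each involving one mark from each group. The two marks cross disjoint windows $I'$ and $I''$ of length $\delta$, with no other mark in the interior of either window.

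Each mixed difference is a product of the same form as $W$, in which the factor for each window is replaced by a difference. For a window $(t',t'+\delta]$, write $\Phi=\Phi(t'+\delta,t')$. For an interior mark, the difference is $J\Phi-\Phi J$. For the marks $t_0$ and $t_j$ it is, respectively,
$$L(t'+\delta)(D\Phi-\Phi D)-\int_{t'}^{t'+\delta}\Phi(v',t')\,dv'\,D,$$
$$(D\Phi-\Phi D)y^0(t')+(I_n-\Phi)R+D\big(y^0(t'+\delta)-\Phi y^0(t')\big).$$
Both $\Phi-I_n$ and $y^0(t'+\delta)-\Phi y^0(t')$ have norm at most $C\nu\kappa^N$, with $\nu$ and $N$ evaluated on the window. So each mixed difference has norm at most
$$C\kappa^je^{-\alpha(S+q)}\,\nu(I')\,\nu(I'')\,Z.$$

Fix the pair of marks. For fixed $v$, the windows of the later mark are disjoint as $t$ varies. The windows of the earlier mark are disjoint as $v$ varies. The sum of $\nu(I')\nu(I'')$ over $(t,v)$ is therefore at most $\nu(I)^2$. There are $1/\delta$ values of $v$, so taking expectations and using (6) proves the lemma. ∎

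### B. Proofs of Theorem 1 and Proposition 1

The next lemma follows the classical method of [8]–[10]. We include its proof to make the test functions explicit.

**Lemma 2.** *For each $K\ge1$ there is a space $V_K$ of bounded piecewise linear functions on $\mathbb R$, of dimension at most $CK$, with the following property. For every continuous $h$, some $g\in V_K$ satisfies*
$$|h-g|\le CK^{-3/2}(1+|q|)^3\,|h|_q\quad\text{on every }[q,q+1).$$
*The same holds on the half-line.*

*Proof.* First work on $[0,1]$ with $|h|_0\le1$. We may round $K$ up to a power of $4$.

Expand $h$ as a linear function plus the Faber–Schauder series of dyadic hat functions. Level $i$ has $2^i$ hats of height one with non-overlapping supports. Its coefficients are $-\frac12$ times second differences with step $2^{-i-1}$. Its coefficient vector $\mathbf c_i$ therefore has $\|\mathbf c_i\|_1\le2^{-i}$.

Keep the linear part and the levels with $2^i\le K$. Discard the levels with $2^i>K^{3/2}$, at a total cost of at most $2K^{-3/2}$.

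Each remaining level has $2^i=K2^l$ with $4^l\le K$. Choose an odd prime $p$ between $K2^{-l/2}$ and $4K2^{-l/2}$. Then $p^2\ge2^i$. Consider the $p^2$ unit vectors
$$\Big(p^{-1/2}\exp\big(2\pi\mathrm i\,(a_1z^2+a_2z)/p\big)\Big)_{z\in\mathbb Z_p},\qquad a_1,a_2\in\mathbb Z_p .$$
By the evaluation of quadratic Gauss sums, distinct vectors have inner product of modulus at most $p^{-1/2}$. Let $B$ be the real part of the Gram matrix of $2^i$ of them. Its rank is at most $2p$, and it is entrywise within $p^{-1/2}$ of the identity.

Replacing $\mathbf c_i$ by $B\mathbf c_i$ uses at most $2p$ dimensions. The error is at most $2^{-i}p^{-1/2}\le K^{-3/2}2^{-3l/4}$. Summing over $l$ gives dimension $CK$ and error $CK^{-3/2}$.

On $[q,q+1)$, use this construction with $\lceil K/(1+|q|)^2\rceil$ in place of $K$ if $1+|q|\le\sqrt K$. Use $g=0$ elsewhere. ∎

*Proof of Theorem 1.* Take $g_1(t)=t$ together with a basis of $V_K$, where $K$ is a small fixed multiple of $k$. Bounded values of $k$ are covered by the uniform bound on the mean.

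Change one family at a time, and tag it. In (4), $\langle T\rangle$ is unchanged and is at least $(1-\rho)/\beta$. In $\langle H_j\rangle$, change the density of one argument at a time. The two densities agree on $V_K$. By Lemmas 1 and 2, each change costs at most
$$CK^{-3/2}j^2\kappa^j\langle e^{-\beta S}\rangle\le CK^{-3/2}j^2\kappa^j\rho^{j-1}.$$
There are $j$ changes in the $j$-th term, and $\sum_jj^3\kappa^j\rho^{j-1}<\infty$. ∎

*Proof of Proposition 1.* Tag family 2. Write $f_1(t)=\hat c^\top e^{Bt}\hat v$, with $B$ a Hurwitz matrix of size $d$.

Each function in Lemma 1 has the form $h(t)=\langle P\,\Phi(t,0)\,Q\rangle$. Here $P$ depends on the environment after $t$, and $Q$ on the environment before $0$. Condition on the last environment event before $0$, say at $-s$, on all events in $(0,t]$, and on the first event after $t$, say at $t+s'$.

The joint density of these events is a constant times the product of $f_1$ over their gaps. Given them, $P$ and $Q$ are independent, with means depending only on $s'$ and $s$, respectively. These means are bounded, since the proof of (3) is unaffected by conditioning on the first event.

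Integrate over $s$ and $s'$. The sum over the events in $(0,t]$ is a Dyson series, and it gives
$$h(t)=\mathbf P e^{\mathbf At}\mathbf Q,\qquad \mathbf A=A\otimes I_d+I_n\otimes B+J_1\otimes\hat v\hat c^\top,$$
with $\mathbf P$ and $\mathbf Q$ independent of $t$. By the Cayley–Hamilton theorem, the components of all these bounded functions $h$ span a space of dimension at most $nd$. Use a basis of this space, together with $t$, in the preceding proof. Every change then costs zero. ∎

### C. Deriving the protein moments

Let $u=\sum_{j\ge1}f_1^{*j}$ be the renewal density of the bursts. Summing over pairs of bursts gives, for $t\ge0$,
$$G(t)=\frac{\lambda U^2}{2\gamma}\Big(e^{-\gamma t}+\int_0^\infty\big(e^{-\gamma|t-s|}+e^{-\gamma(t+s)}\big)u(s)\,ds\Big).\tag{7}$$
A renewal measure has uniformly bounded mass on unit intervals, so $G$ is bounded. Differentiating twice,
$$\gamma^2G-G''=\lambda U^2u\quad\text{a.e. on }(0,\infty).\tag{8}$$

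The divisions before time $0$ occur at $-\tau_j$, where $\tau_j=\tau+S_j$ for $j\ge0$. The timer $\tau$ is independent of the $S_j$ and has density $\Pr(T>t)/\langle T\rangle$. Thus
$$\langle h(\tau+s)\rangle=\frac1{\langle T\rangle}\Big\langle\int_s^{s+T}h\Big\rangle .$$
It follows that
$$\sum_{j\ge0}4^{-j}\langle e^{-2\gamma\tau_j}\rangle=\frac{2w}{\langle T\rangle},\qquad \sum_{j\ge0}2^{-j}\langle\psi(\tau_j)\rangle=\frac{\chi(0)-\sum_{j\ge1}2^{-j}\langle\chi(S_j)\rangle}{\langle T\rangle}.\tag{9}$$

A burst followed by $i$ divisions is reduced by the factor $2^{-i}=1-\sum_{j<i}2^{-j-1}$. Therefore
$$y(0)=X(0)-\sum_{j\ge0}2^{-j-1}e^{-\gamma\tau_j}X(-\tau_j).$$
Taking expectations gives (1). Squaring first gives
$$\langle y^2\rangle=\psi(0)-\sum_{j\ge0}2^{-j}\langle\psi(\tau_j)\rangle+\frac{w}{2\langle T\rangle}\Big(\psi(0)+2\sum_{j\ge1}2^{-j}\langle\psi(S_j)\rangle\Big).$$

It remains to add the variance of $x$ given the event times. This variance decays at rate $2\gamma$ and is unchanged by bursts. At a division it is divided by $4$ and then increased by $by$. The mean level just before a division is
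$$\bar X\Big(1-\sum_{j\ge1}2^{-j}z_1^j\Big)=2\bar X\,\frac{1-z_1}{2-z_1},$$
whatever the lengths of the later cycles. By (9), the expected conditional variance is this quantity times $2bw/\langle T\rangle$. Adding it to $\langle y^2\rangle$ and using (9) proves (2).

### D. Proof of Theorem 2

Write $M(f)=\overline{\langle x^2\rangle}_f$ and $[\sigma]=\int\phi\,d\sigma$. In this appendix and the next, products of measures are convolutions, with unit $\delta_0$. The norm satisfies $\|\sigma\xi\|\le\|\sigma\|\,\|\xi\|$. By $L^1$–$L^\infty$ duality,
$$e(V)=\sup\{|[\sigma\xi]|:\ \sigma\in L^1,\ \sigma\perp V,\ \|\sigma\|\le1,\ \|\xi\|\le1\}.\tag{10}$$
Since $\phi$ is bounded and continuous, it makes no difference whether $\xi$ ranges over measures or over functions.

Put
$$\Gamma(f)=\sum_{j\ge0}2^{-j}f^j=(\delta_0-f/2)^{-1}.$$
Because $\|f^j\|=1+j\langle T\rangle$, the map $\Gamma$ is bounded on $\mathcal C$. It satisfies
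$$\Gamma(f)-\Gamma(f')=\tfrac12(f-f')\Gamma(f)\Gamma(f').\tag{11}$$

Let $\eta$ be the exponential density with mean $w_0$. Solving $\phi=\chi-w_0\chi'$ gives $\chi(t)=\int\phi(t+s)\eta(s)\,ds$. Hence
$$\phi_w(t)=\int\phi(t+s)\,\pi_w(ds),\qquad \pi_w=\frac w{w_0}\delta_0+\Big(1-\frac w{w_0}\Big)\eta .$$
The series in (2) therefore equals $[\pi_w(\Gamma(f)-\delta_0)]$.

*Upper bound.* Let $V_0=\operatorname{span}\{1,t,e^{-\gamma t},e^{-2\gamma t}\}$. Suppose $f,f'\in\mathcal C$ agree on $V+V_0$, which takes at most $\dim V+3$ averages. Their mean protein levels coincide. By (10) and (11),
$$|M(f)-M(f')|=\frac{\big|[(f-f')\Gamma(f)\Gamma(f')\pi_w]\big|}{2\langle T\rangle}\le Ce(V).\tag{12}$$

*Lower bound.* Let $\mathcal I$ be the set of functions of finite norm that are orthogonal to $V_0$. Since $V_0$ is translation invariant, $\mathcal I$ is closed under convolution with measures of finite norm. For $\sigma\in\mathcal I$, define
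$$\omega(\sigma)=\sup\{|[\sigma\xi]|:\ \xi\in\mathcal I,\ \|\xi\|\le1\}.$$

**Lemma 3.** *Let $\sigma\in\mathcal I$ and $\|\sigma\|\le1$. There are $f,f'\in\mathcal C$ such that $f-f'$ is a multiple of $\sigma$ and $|M(f)-M(f')|\ge c\,\omega(\sigma)$.*

*Proof.* Choose $\xi_0\in\mathcal I$ with $\|\xi_0\|\le1$ and $[\sigma\xi_0]\ge\omega(\sigma)/2$. Put $\xi=\xi_0(\delta_0-f_0/2)^3$. Then $\xi\in\mathcal I$ and $\|\xi\|\le C$. For $|\theta_1|,|\theta_2|\le\theta$, let
$$f_{\theta_1,\theta_2}=\Big(1-\theta\int(|\sigma|+|\xi|)\Big)f_0+\theta(|\sigma|+|\xi|)+\theta_1\sigma+\theta_2\xi .$$
For small $\theta$ these are densities in $\mathcal C$, within $C\theta$ of $f_0$. They all share the same $\langle T\rangle$, $z_1$ and $z_2$. By (11),
$$\frac{\partial^2M}{\partial\theta_1\partial\theta_2}=\frac{[\sigma\xi\,\Gamma(f_{\theta_1,\theta_2})^3\pi_w]}{2\langle T\rangle}=\frac{[\sigma\xi_0]+[\sigma\xi_0\Delta]}{2\langle T\rangle},$$
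where $\Delta=\Gamma(f_0)^{-3}\Gamma(f_{\theta_1,\theta_2})^3\pi_w-\delta_0$.

By (11) and $|w-w_0|\le C\theta$, we have $\|\Delta\|\le C\theta$. Fix $\theta$, depending only on $\gamma,f_0,\varepsilon_0$, so that $\|\Delta\|\le1/4$. Since $\xi_0\Delta\in\mathcal I$, we get $|[\sigma\xi_0\Delta]|\le\omega(\sigma)/4$. The mixed derivative is thus at least $\omega(\sigma)/(8\langle T\rangle)$.

Integrate it over the square. For $\theta_2=\theta$ or for $\theta_2=-\theta$, the pair $f_{\theta,\theta_2},f_{-\theta,\theta_2}$ has the required gap. ∎

Fix bounded, compactly supported functions $\xi_1,\dots,\xi_4$ that are dual to a basis of $V_0$. Given $g_1,\dots,g_k$, let $V$ be spanned by them, by $V_0$, and by the four functions $t\mapsto\int\phi(t+s)\xi_i(s)\,ds$. Then $\dim V\le k+8$.

If $\sigma\perp V$, then $\sigma\in\mathcal I$ and $[\sigma\xi_i]=0$. Any function $\xi$ can be moved into $\mathcal I$ by subtracting a combination of the $\xi_i$. This leaves $[\sigma\xi]$ unchanged and multiplies the norm by at most $C$. By (10), $e(V)\le C\sup\omega(\sigma)$, where the supremum is over $\sigma\perp V$ with $\|\sigma\|\le1$.

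For such $\sigma$, the pair in Lemma 3 has equal averages. Consequently
$$\text{the error of }g_1,\dots,g_k\ \text{ is at least }\ c\,e(V)\ge c\,d_{k+8}.\tag{13}$$
No constant in this appendix depends on $f_1$, $U$ or $b$. ∎

### E. Proof of Theorem 3

*Necessity.* If a finite list has zero error, then (13) gives $e(V)=0$. The translates of $\phi$ then span a finite-dimensional space of continuous functions. Translation acts on this space as a continuous matrix semigroup, so $\phi$ is an exponential polynomial.

The same follows for $\chi$, $\psi$ and $G$, and by (8) for $u$. The Laplace transform $\tilde u=\tilde f_1/(1-\tilde f_1)$ is therefore rational, and so is $\tilde f_1$.

*Sufficiency.* Let $f_1$ have order $d$. In lowest terms, $\tilde u$ has a denominator $Q$ of degree $d$. It has a simple root at $0$. Its other roots have negative real part, because $|\tilde f_1(s)|<1$ for $\operatorname{Re}s\ge0$, $s\neq0$.

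The minimal differential equation of $u$ is $Q(\partial)u=0$. By (8), $G$ is an exponential polynomial, and it has no $e^{\gamma t}$ term because it is bounded. Hence $(\partial+\gamma)G$ also has minimal polynomial $Q$. It follows that the translates of $G$, together with $e^{-\gamma t}$, span the kernel of $(\partial+\gamma)Q(\partial)$. The constant term of $u$ is $\lambda$, so that of $G$ is $\bar X^2$.

Thus the translates of $\psi$, together with $e^{-2\gamma t}$, span a space $\mathcal W_1$ of dimension $d+1$. All its exponents have negative real part, and $-\gamma$ is a simple exponent. The operator $w_0-\partial^{-1}$ maps $\psi$ to $\phi$ and is invertible on $\mathcal W_1$. So the translates of $\phi$ and of $\psi$ have the same span.

By (12), the $d+2$ averages given by $t$ and a basis of $\mathcal W_1$ have zero error.

*Minimality.* Suppose $\bar X\ne2b$ and $g_1,\dots,g_k$ have zero error. Let $\sigma$ be any function of finite norm orthogonal to $1,g_1,\dots,g_k$. We show that $\sigma$ is orthogonal to $\mathcal W=\operatorname{span}\{1,t\}\oplus\mathcal W_1$. This implies $k+1\ge d+3$.

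As in Lemma 3, we can choose a base density in $\mathcal C$ near which any fixed finite set of zero-mass directions may be followed with either sign. Both moments are constant along $\sigma$. Put
$$\sigma_0=\int t\sigma,\qquad \sigma_i=\int e^{-i\gamma t}\sigma\quad(i=1,2).$$

First, differentiating (1) along $\sigma$ gives
$$\frac{\sigma_0}{\langle T\rangle}+\frac{\sigma_1}{(1-z_1)(2-z_1)}=0.$$
We can vary $\langle T\rangle$ with $z_1$ fixed, so $\sigma_0=\sigma_1=0$.

Next, write $\mathcal W=\operatorname{span}\{e^{-\gamma t}\}\oplus\mathcal W'$, where $\mathcal W'$ is the translation-invariant space belonging to the other exponents. Choose $\xi\perp\mathcal W'$ with $\int e^{-\gamma t}\xi=1$. Moving along $\xi$ changes neither $\langle T\rangle$, nor $w$, nor $\langle h(S_j)\rangle$ for $h\in\mathcal W'$.

The coefficient of $e^{-\gamma t}$ in $\phi_w$ is $\bar X^2(w+1/\gamma)$. By (2), the derivative of $M$ along $\xi$ is
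$$\frac{2\bar X\big(\bar X/\gamma+w(\bar X-2b)\big)}{\langle T\rangle(2-z_1)^2}.$$
This must also be constant along $\sigma$. Since $dw/dz_2\ne0$ and $\bar X\ne2b$, we get $\sigma_2=0$. Thus $\sigma\in\mathcal I$.

Finally, Lemma 3 gives $\omega(\sigma)=0$. The function $s\mapsto\int\phi(s+t)\sigma(t)\,dt$ therefore lies in $V_0$. It also lies in $\mathcal W_1$, and it has no $e^{-\gamma s}$ term because $\sigma_1=0$. So it equals $a_0e^{-2\gamma s}$ for some $a_0$. The derivative of $M$ along $\sigma$ is then
$$0=\frac{[\sigma\,\Gamma(f)^2\pi_w]}{2\langle T\rangle}=\frac{a_0\,(1+2\gamma w)}{2\langle T\rangle(1-z_2/2)^2(1+2\gamma w_0)}.$$
Hence $a_0=0$. So $\sigma$ is orthogonal to $V_0$ and to every translate of $\phi$, and these span $\mathcal W$. ∎

### F. Proof of Theorem 4

By Theorem 2 it suffices to estimate $d_k$. Put $p=\lceil a\rceil+2$.

*Lower bound in (i).* On $(0,2t_*)$ we have $u=f_1$. By (8), on this interval $G$ is a combination of $e^{\gamma t}$ and $e^{-\gamma t}$, minus
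$$\frac{\lambda U^2}\gamma\int_0^t\sinh(\gamma(t-s))f_1(s)\,ds.$$
Consequently, on $(0,2t_*)$,
$$\phi(t)=\text{(an element of }V_0)+\zeta(t-t_*),\qquad \zeta(t)=t_+^{a+1}\zeta_0(t),\tag{14}$$
where $\zeta_0$ is entire and $\zeta_0(0)\ne0$.

Suppose $\dim V\le k$ and $e(V)<\epsilon$. Take a large integer $N$ and $\delta=t_*/(4N)$. Define
$$s_i=t_*/2+i\delta\quad(1-p\le i\le N),\qquad t_j=t_*/2-j\delta+\theta\quad(1\le j\le N).$$
Choose $\theta\in[\delta/2,\delta]$ so that the points $t_j$ avoid the exceptional null sets for the finitely many translates $\phi(s_i+\cdot)$. By (14), the matrix with entries $\zeta((i-j)\delta+\theta)$ is entrywise within $C\epsilon$ of a matrix of rank at most $k+4$.

Take $p$-th backward differences in $i$. This gives $N\times N$ matrices $B$ and $B'$ with $|B_{ij}-B'_{ij}|\le C\epsilon$ and $\operatorname{rank}B'\le k+4$.

The matrix $B$ is lower triangular. Its diagonal entries all equal $\zeta(\theta)$, whose modulus is at least $c\delta^{a+1}$. Since $|\zeta^{(p)}(t)|\le Ct^{a+1-p}$ on $(0,t_*)$,
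$$|B_{ij}|\le C\delta^{a+1}(1+i-j)^{a+1-p}\qquad(i\ge j).$$
The last exponent is at most $-1$, so the Frobenius norm satisfies $\|B\|_F\le C\sqrt N\delta^{a+1}$.

Now use $|\operatorname{tr}B'|\le\sqrt{\operatorname{rank}B'}\,\|B'\|_F$, as is usual for perturbed identity matrices [12]. It gives
$$cN\delta^{a+1}\le C\sqrt{kN}\,\delta^{a+1}+CN\sqrt k\,\epsilon .$$
Taking $N$ to be a large fixed multiple of $k$ yields $\epsilon\ge ck^{-a-3/2}$.

*Upper bound in (i).* On $\mathbb R$, let $G_0=e^{-\gamma|\cdot|}*(\delta_0+u)$. Since $u=f_1*(\delta_0+u)$, formula (7) shows that $G$ is a combination of $e^{-\gamma t}$ and $f_1*G_0$.

The function $G_0$ is bounded. The measure $G_0''=\gamma^2G_0-2\gamma(\delta_0+u)$ has uniformly bounded total variation on unit intervals. A second difference with step $\delta$ is $\delta$ times the integral of a hat function against this measure. Hence $|G_0(s+\cdot)|_q\le C$ for all $s$ and $q$.

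By Lemma 2, $G_0(s+\cdot)=g+h$, where $g\in V_K$ and $|h(t)|\le CK^{-3/2}(1+|t|)^3$. The functions $f_1*g$ lie in a fixed space of dimension at most $CK$. It remains to approximate $f_1*h$.

Let $\Delta_\delta^p$ be the $p$-th difference with step $\delta\le1$. Then
$$\int(1+|t|)^3\,|\Delta_\delta^pf_1(t)|\,dt\le C\delta^a .$$
To see this, integrate $f_1$ directly within $2p\delta$ of $t_*$, and use its $p$-th derivative elsewhere. It follows that
$$|\Delta_\delta^p(f_1*h)(t)|\le C\delta^aK^{-3/2}(1+|t|)^3.$$

Whitney's theorem [13] states that a continuous function on an interval is within $C_p$ times its largest $p$-th difference of some polynomial of degree below $p$. For $q\ge0$ with $1+q\le\sqrt K$, apply it on $\lceil K/(1+q)^2\rceil$ equal cells of $[q,q+1)$. Beyond that range, approximate $f_1*h$ by zero. This uses at most $CK$ further dimensions, and it approximates every $G(s+t)$ within
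$$CK^{-a-3/2}(1+t)^{3+2a}.$$

Multiply by $e^{-\gamma(s+t)}$. Each $\psi(s+\cdot)$ is then uniformly within $Ce^{-\gamma s}K^{-a-3/2}$ of one fixed space of dimension at most $CK$. Since $\chi(s+\cdot)=\int_s^\infty\psi(s'+\cdot)\,ds'$, the translates of $\chi$ and $\phi$ are within $CK^{-a-3/2}$ of that space. Thus $d_k\le Ck^{-a-3/2}$.

*Part (ii).* One class $\mathcal P$ contains $\mathcal C$ and all densities supported in $[1,2]$. Theorem 1 therefore gives the upper bound.

For the lower bound, define $\phi^{\mathrm{per}}$ from (7) with $\lambda=1$ and with $u(s)\,ds$ replaced by unit masses at the positive integers. It satisfies (14) with $t_*=1$ and $a=0$. The matrix argument above applies unchanged and gives $d_k(\phi^{\mathrm{per}})\ge ck^{-3/2}$.

Now let $f_1$ be uniform on $[1,1+\varepsilon]$. As $\varepsilon\to0$, the functions (7) stay uniformly bounded and converge on compact sets to their periodic counterpart. Hence $\phi\to\phi^{\mathrm{per}}$ uniformly.

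A width changes by at most the uniform change in $\phi$. So for each $k$, some $\varepsilon\in(0,1]$ gives $d_{k+8}\ge ck^{-3/2}$. The constant in Theorem 2 does not depend on $f_1$, and therefore $E_k\ge ck^{-3/2}$ for this density. ∎
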